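# Sorting with $L$ Hidden ReLU Layers Takes $n^{1+1/(L-1)\pm o(1)}$ Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Order statistics have become a standard test of what depth contributes to ReLU networks. Recent work approximates the median of $n$ uniform inputs at constant depth with $O(n)$ neurons, but does not determine the cost of producing all order statistics at once. We determine this cost at every fixed depth. For sorting $n$ uniform inputs with mean squared error below every inverse polynomial, $n^{1+1/(L-1)\pm o(1)}$ neurons are necessary and sufficient with $L\ge2$ hidden layers. For error $n^{-\alpha}$ with $0<\alpha<L/(L+1)$, the answer is $n^{1+\alpha/L\pm o(1)}$. Thus every additional layer saves a polynomial factor, and no constant depth reaches linear size. Our constructions perform a lossless round of bucket sort in a single layer. Our lower bounds use Gaussian random restrictions. They are unconditional and allow arbitrary weights and skip connections.

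## 1 Introduction

Sorting appears throughout machine learning, in ranking losses, robust statistics and activation functions [BTBD20, ALG19]. It is also a natural benchmark for the theory of ReLU networks, since it is piecewise linear, 1-Lipschitz and free of rapid oscillation. A central aim of that theory is to quantify how depth trades against size, and single coordinates of the sorted vector have served as its test cases [HBDS21, SRV24, Saf26, DSV26].

For one coordinate, a little depth goes a long way. The maximum can be approximated with linear width at depth $O(\log\log n)$ [SRV24]. On uniform inputs, even the median can be approximated with linear width at constant depth [DSV26]. Less is known about the whole sorted vector. Comparing all pairs uses two hidden layers and $O(n^2)$ neurons. Simulating sorting networks with large comparators [Chv92] uses $L$ hidden layers and $n^{1+O(1/L)}$ neurons. Beyond two hidden layers, we know of no superlinear lower bound for approximate sorting. This leaves the following question:

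> *Is sorting as easy as the median for constant-depth ReLU networks? If not, how many neurons does it take at each depth?*

We show that sorting is harder, and we find the exact exponent. Our contributions are the following.

- With $L\ge2$ hidden layers, $n^{1+1/(L-1)+o(1)}$ neurons achieve error $n^{-\omega(1)}$ (Theorem 5.4). This exponent is optimal (Theorem 6.2).
- With $L\ge1$ hidden layers and $0<\alpha<L/(L+1)$, $n^{1+\alpha/L+o(1)}$ neurons achieve error $n^{-\alpha}$ (Theorem 5.3). This exponent is also optimal (Theorem 6.1).
- Consequently, sorting separates every pair of consecutive depths by a polynomial factor, with no assumption on the weights (Corollary 6.3).

**Roadmap.** Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 builds a one-layer filter, which Section 5 turns into networks that sort. Section 6 states the lower bounds, whose full proofs are in the appendix. Section 7 concludes.

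## 2 Related Work

**Order Statistics in ReLU Networks.** The closest works are [SRV24, Saf26, DSV26]. For approximating the maximum, [SRV24] proves a linear lower bound at every depth. It also proves a quadratic bound for two hidden layers, assuming exponentially bounded weights. For computing the maximum exactly, [Saf26] proves that $L\ge2$ hidden layers need width $\Omega(n^{1+1/(2^{L-1}-1)})$. For sorting exactly, counting linear regions as in [RPK+17] gives $\Omega(n^{1+1/L})$, because sorting has $n!$ linear pieces. For $L\ge3$, our exponent for sorting exceeds both of these, and it holds for approximation.

We borrow two ideas from this line of work. The first is to simulate comparisons and selections by steep ReLUs [SRV24, DSV26]. The second is to collapse layers until one remains, and then use the fact that one layer cannot compute a maximum [SRV24, Saf26]. Alternating sums are used as an obstruction to computing maxima in [GHL25].

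**Sorting in Few Rounds.** Comparator networks sort in depth $O(\log n)$ [AKS83], and in depth $O(\log_k n)$ when comparators have $k$ inputs [Chv92]. In the parallel comparison model, sorting in a constant number $r$ of rounds takes $\Theta(n^{1+1/r})$ comparisons on average [AA88]. That model moves data for free and permits only comparisons. A ReLU network pays for data movement but can test arbitrary linear forms, so neither bound transfers. Our construction uses the linear approximation of quantiles due to Bahadur [Bah66] and the compressed tries of Morrison [Mor68].

**Random Restrictions.** Restrictions give superlinear lower bounds for threshold circuits [IPS97, KW16]. Their Gaussian analogue passes to a narrower Gaussian with a random center, and has been used for polynomial threshold functions [KM22]. We combine it with a step from discrepancy theory [LM15]: freeze the nearly tight constraints and continue in the subspace orthogonal to them. Our arguments rely on real inputs and give no bounds for Boolean circuits.

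## 3 Preliminaries on ReLU Sorting

Section 3.1 fixes notation, and Section 3.2 defines the problem. Section 3.3 introduces the gates in which we describe our constructions.

### 3.1 Notation

We write $\mathrm{sort}(x)=(x_{(1)},\dots,x_{(n)})$ for the nondecreasing rearrangement of $x$, and $R_x(s):=|\{i:x_i\le s\}|$. The norm $\|\cdot\|$ is Euclidean and $\|\cdot\|_F$ is the Frobenius norm. For an orthogonal projection $\Pi$, we write $\Pi^\perp$ for the complementary projection. Throughout, $\lambda:=\ln n$ and $X$ is uniform on $[0,1]^n$.

The depth and all exponents are fixed, and $n$ is sufficiently large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. All asymptotic bounds are uniform over the networks under consideration.

### 3.2 Problem Definition

**Definition 3.1 (ReLU network).** In a network with $L$ hidden layers, each neuron applies $\mathrm{ReLU}(u)=\max\{u,0\}$ to an affine function of the inputs and of neurons in earlier layers. Each output is an affine function of the inputs and neurons. Weights are arbitrary reals.

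This definition permits skip connections. Copying values forward removes them and turns $N$ neurons into $O(L(N+n))$. Our results therefore also hold for strictly layered networks.

**Definition 3.2 (Approximate sorting).** The error of a network $F$ is
$$\mathcal E(F):=\mathbb E\,\|F(X)-\mathrm{sort}(X)\|^2 .$$
Let $\mathsf N_L(n,\epsilon)$ be the least number of neurons in a network with $L$ hidden layers and error at most $\epsilon$.

The best constant predictor has error $n/(6(n+1))$, so the problem is interesting for $\epsilon<1/6$.

### 3.3 Reformulation with Gates

**Definition 3.3 (Gate circuit).** A *gate* takes affine functions $z,v,s,s',e_1,\dots,e_j$ of the inputs and of gates in earlier layers. It returns
$$z\cdot\mathbf 1[\,e_1=\dots=e_j=0\ \text{ and }\ s<v<s'\,].$$
We call $z$ the *payload*. The outputs of a circuit are affine functions of its inputs and gates. An input is *regular* if, at every gate, $s<s'$ holds, and $v\notin\{s,s'\}$ holds whenever all the $e_i$ vanish.

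**Lemma 3.4 (From gates to neurons).** Consider a circuit with $L$ layers and $N=n^{O(1)}$ gates, whose payloads and outputs have coefficients of magnitude $n^{O(1)}$. Suppose that w.o.p. $X$ is regular and the output is within squared distance $\epsilon$ of $\mathrm{sort}(X)$. Then some network with $L$ hidden layers and $4N$ neurons has error at most $\epsilon+n^{-\omega(1)}$.

*Proof.* For an integer $K\ge 1$, let $\psi(z,u):=\mathrm{ReLU}(Ku+z)-\mathrm{ReLU}(Ku)$. We always have $|\psi(z,u)|\le|z|$. When $K|u|>|z|$, we have $\psi(z,u)=z\mathbf 1[u>0]$. Replace each gate by
$$\psi(z,v+e-s)-\psi(z,v+e-s'),\qquad e:=\sum_{i=1}^jK^ie_i .$$

Fix a regular input. We show by induction on the layers that every replacement equals its gate for all large $K$. If all $e_i$ vanish, the replacement eventually equals $z(\mathbf 1[v>s]-\mathbf 1[v>s'])$, as required. Otherwise $|e|\to\infty$, and the two terms eventually cancel.

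Choose $K$ so that the regular inputs on which the network and circuit differ have measure at most $2^{-n}$. Since $|\psi(z,u)|\le|z|$ and $L$ is fixed, the outputs are bounded by $n^{O(1)}$ on the whole cube, uniformly in $K$. The exceptional inputs thus contribute $n^{-\omega(1)}$ to the error. ∎

## 4 Exact Filtering in One Layer

Section 4.1 encodes a small set of inputs additively. Section 4.2 shows that one layer can filter an encoded set by value.

### 4.1 Encode a Set by Subcube Sums

Identify the input indices with distinct strings in $\{0,1\}^d$, where $d:=\lceil\log_2n\rceil$. Let $p:=\lceil\lambda^{2/3}\rceil$. Let $\mathcal C$ consist of the empty set and all subcubes obtained by fixing at most $p$ positions.

**Definition 4.1 (Sketch).** The sketch of an index set $S$ consists of the numbers
$$\nu(C):=|S\cap C|,\qquad \xi(C):=\sum_{i\in S\cap C}x_i\qquad(C\in\mathcal C).$$

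The sketch of a disjoint union is the sum of the sketches. Many subcubes may isolate the same member of $S$, so we single out one of them.

**Definition 4.2 (Test).** A test consists of an integer $h\ge0$, positions $t_1<\dots<t_h$, bits $a_1,\dots,a_h$, and integers $p\ge n_0>\dots>n_h=1$. For $0\le j\le h$, let $C_j:=\{y:y_{t_1}=a_1,\dots,y_{t_j}=a_j\}$. The test *fits* $S$ if

1. $|S\cap C_j|=n_j$ for $0\le j\le h$, and
2. for each $j<h$, the members of $S\cap C_j$ agree at all positions before $t_{j+1}$.

In that case it *selects* the unique member of $S\cap C_h$.

Both $|\mathcal C|$ and the number of tests are at most $2^p(2d+1)^p=n^{o(1)}$.

**Lemma 4.3 (Unique selection).** If $|S|\le p$, then each $i\in S$ is selected by exactly one test that fits $S$. Moreover, a given test fits if and only if the sketch satisfies a fixed system of affine equations. When it fits, the value and the index bits of the selected input are fixed entries of the sketch.

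*Proof.* Suppose a test fits and selects $i$. If $|S\cap C_j|=1$, then $j=h$. Otherwise the members of $S\cap C_j$ agree before $t_{j+1}$, and they disagree at $t_{j+1}$ because $0<n_{j+1}<n_j$. So $t_{j+1}$ is their first position of disagreement, and $a_{j+1}=i_{t_{j+1}}$. This rule determines the test from $S$ and $i$. Conversely, following the rule produces a test that fits and selects $i$.

Write $C^t:=\{y\in C:y_t=1\}$. Since $h<p$, each $C_j^t$ belongs to $\mathcal C$. Condition 1 says that $\nu(C_j)=n_j$. Given condition 1, the member $i$ of $S\cap C_h$ satisfies $x_i=\xi(C_h)$ and $i_t=\nu(C_h^t)$. Condition 2 then says that
$$\nu(C_j^t)=n_j\,\nu(C_h^t)\qquad(j<h,\ t<t_{j+1}).$$
These equations are linear because $n_j$ is part of the test. ∎

### 4.2 Filter a Sketch

**Lemma 4.4 (One-layer filter).** One layer of $n^{o(1)}$ gates maps the sketch of any set $S$ with $|S|\le p$, together with numbers $s<s'$, to the sketch of $\{i\in S:s<x_i<s'\}$. These gates satisfy the regularity condition if no $x_i$ equals $s$ or $s'$.

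*Proof.* For each nonempty $C\in\mathcal C$ and each test, use two gates, with payloads $1$ and $\xi(C_h)$. Both check that the test fits, that the selected index lies in $C$, and that $s<\xi(C_h)<s'$. By Lemma 4.3, the first two checks are affine equations. By the same lemma, summing over all tests counts each qualifying index exactly once. ∎

## 5 Sort with $L$ Hidden Layers

Section 5.1 outlines the construction. Section 5.2 chooses the bucket boundaries, and Section 5.3 routes the inputs. Section 5.4 proves the two upper bounds.

### 5.1 Technique Overview

Each layer multiplies the number of value buckets by $k$ and merges groups of input indices $k$ at a time. A typical group then has few members in any one bucket, so a sketch can store them. Filtering costs one layer and merging is linear. A round therefore uses one layer and $kn^{1+o(1)}$ gates.

Fixed bucket boundaries would leave the rank of each bucket uncertain by about $\sqrt n$, which would make the final placement expensive. Instead, we correct the boundaries in every round using the exact counts from the previous round. This correction is affine, so it costs no layer.

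Throughout this section, $r\ge0$ is fixed and $k=n^{\Omega(1)}$ is an integer satisfying
$$k^{r+1}\le n/\lambda^3. \tag{1}$$
Put $m_\ell:=n/k^\ell$. Then $m_\ell\ge\lambda^3k$ for all $\ell\le r$.

### 5.2 Approximate Quantiles Using Counts

We define splitters $s_{\ell,b}$ for $0\le b\le k^\ell$, starting from $s_{0,0}=0$ and $s_{0,1}=1$. For real $t\in[0,n]$ and $b=\lfloor t/m_\ell\rfloor$, let
$$Q_\ell(t):=s_{\ell,b}+\frac{t-R_X(s_{\ell,b})}{n}.$$
The next splitters are $s_{\ell+1,b'}:=Q_\ell(b'm_{\ell+1})$. All splitters are rational, and almost surely the extreme ones remain $0$ and $1$. *Bucket* $(\ell,b)$ is the interval $(s_{\ell,b},s_{\ell,b+1})$.

**Lemma 5.1 (Accuracy of the splitters).** W.o.p. the following hold for all $\ell\le r$.

1. Every $s_{\ell,b}$ lies in $[0,1]$, and $|R_X(s_{\ell,b})-bm_\ell|\le m_\ell/4$.
2. The splitters increase strictly in $b$, and each bucket has length at most $2/k^\ell$.
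3. $|Q_\ell(t)-X_{(t)}|\le2\lambda\sqrt{m_\ell}/n$ for $t=1,\dots,n$.

*Proof.* By Fact A.2, w.o.p. every interval $J\subseteq[0,1]$ of length at most $2m_\ell/n$ satisfies
$$\big|\#\{i:X_i\in J\}-n|J|\big|\le E_\ell:=2\lambda\sqrt{m_\ell}. \tag{2}$$
In particular, a subinterval of $[0,1]$ with at most $3m_\ell/2$ inputs has length at most $2m_\ell/n$. By (1), we also have $E_\ell\le m_{\ell+1}/4$ for $\ell<r$.

We prove Part 1 by induction. It is clear for the extreme splitters. For the others, let $t=b'm_{\ell+1}\in[m_{\ell+1},n-m_{\ell+1}]$, let $s=s_{\ell,\lfloor t/m_\ell\rfloor}$, and let $s'=Q_\ell(t)$. Then $n|s'-s|=|t-R_X(s)|\le5m_\ell/4$.

If $s'>1$, then (2) on $(s,1]$ gives $n<t+E_\ell$, which is false. If $s'<0$, then (2) on $[0,s]$ gives $t<E_\ell$, which is also false. So $s'\in[0,1]$, and (2) on the interval between $s$ and $s'$ gives $|R_X(s')-t|\le E_\ell\le m_{\ell+1}/4$.

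Part 2 follows because $R_X(s_{\ell,b+1})-R_X(s_{\ell,b})\in[m_\ell/2,3m_\ell/2]$. For Part 3, again let $s=s_{\ell,\lfloor t/m_\ell\rfloor}$. The half-open interval between $s$ and $X_{(t)}$ contains $|t-R_X(s)|\le5m_\ell/4$ inputs. So (2) applies to it, and dividing by $n$ gives the claim. ∎

### 5.3 Route the Inputs Using Sketches

Let $\Gamma:=\exp(\lambda^{2/3})=n^{o(1)}$. Set $g_0:=1$, and $g_\ell:=\lceil k/\Gamma\rceil k^{\ell-1}$ for $\ell\ge1$. At level $\ell$, divide the indices into consecutive *groups* of size $g_\ell$, of which the last may be smaller. These partitions are nested.

A *cell* is the set of indices in one group whose inputs lie in one bucket of the same level. Level $\ell$ has at most $2\Gamma m_\ell$ groups and at most $2\Gamma n$ cells.

**Lemma 5.2 (Routing).** There is a circuit with $r$ layers and $kn^{1+o(1)}$ gates for which the following hold w.o.p. The input $X$ is regular, and every cell has at most $p$ members. The sketches of the level-$r$ cells, the counts $R_X(s_{r,b})$ and the estimates $Q_r(t)$ are given by fixed affine functions of the inputs and gates.

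*Proof.* Cells at level $0$ are singletons. For $\ell\ge1$, Lemma 5.1 places each bucket inside one of the $k^\ell$ fixed intervals $[j/k^\ell,(j+3)/k^\ell]$. A given group has $p$ or more inputs in a given such interval with probability at most
$$(3g_\ell/k^\ell)^p\le(6/\Gamma)^p=n^{-\omega(1)}.$$
A union bound proves the claim about cell sizes.

The level-$0$ sketches are affine in $X$. Suppose the sketches and splitters of level $\ell$ are available after $\ell$ layers. Each count $R_X(s_{\ell,b})$ is a sum of cell sizes, and cell sizes are sketch entries. Hence $Q_\ell(t)$ and the next splitters are available at the same time.

By Part 1 of Lemma 5.1, buckets $(\ell,b)$ and $(\ell+1,b')$ can share an input only if $|b'-bk|\le2k$. In layer $\ell+1$, apply Lemma 4.4 to each level-$\ell$ cell and each of these $O(k)$ candidate buckets. Every new cell is a disjoint union of a fixed collection of the filtered sets, so its sketch is the sum of theirs.

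The layer has $2\Gamma n\cdot O(k)\cdot n^{o(1)}$ gates. Regularity holds because the splitters are rational and the inputs are almost surely irrational. ∎

Every payload here is $1$, an input, or a sum of earlier gates. The affine functions in the lemma have coefficients $O(1)$. So the coefficient condition of Lemma 3.4 is met.

### 5.4 Upper Bounds on the Number of Neurons

**Theorem 5.3 (Sorting with moderate accuracy).** For fixed $L\ge1$ and $0<\alpha<L/(L+1)$,
$$\mathsf N_L(n,n^{-\alpha})\le n^{1+\alpha/L+o(1)}.$$

*Proof.* Take $r=L$ and $k=\lceil(8\lambda^2n^\alpha)^{1/L}\rceil$. Condition (1) holds because $\alpha(L+1)/L<1$. Use Lemma 5.2 and output $Q_L(1),\dots,Q_L(n)$. By Part 3 of Lemma 5.1, the squared error is w.o.p. at most $4\lambda^2/k^L\le n^{-\alpha}/2$. Now apply Lemma 3.4. ∎

**Theorem 5.4 (Main result, sorting with high accuracy).** For fixed $L\ge2$, there is a network with $L$ hidden layers, $n^{1+1/(L-1)+o(1)}$ neurons and error $n^{-\omega(1)}$.

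*Proof.* Apply Lemma 5.2 with $r=L-2$ and $k=\lfloor(n/\lambda^3)^{1/(L-1)}\rfloor$. Then $m_r=n^{1/(L-1)+o(1)}$.

A *slot* is a pair consisting of a level-$r$ cell and a test. It is *live* if the test fits the cell. By Lemma 4.3, each input is selected by exactly one live slot. There are $n^{1+o(1)}$ slots in total and $m_rn^{o(1)}$ per bucket.

In layer $L-1$, compute for each slot $w$ the number $v_w$, which is its selected value if $w$ is live and $0$ otherwise. In the same layer, compute a bit $c_{ww'}$ for each ordered pair of distinct slots in the same bucket. This bit is $1$ when both slots are live and the value of $w$ minus the value of $w'$ lies in $(0,2)$. By Lemma 4.3, each of these quantities is a single gate. For $v_w$, we use the interval $(-1,2)$.

For a slot $w$ in bucket $b$, let
$$\rho_w:=R_X(s_{r,b})+1+\sum_{w'}c_{ww'}.$$
This is an integer, and it is the rank of the selected input when $w$ is live. In layer $L$, compute $v_w\mathbf 1[t-\frac12<\rho_w<t+\frac12]$ for every integer $t\in[(b-1)m_r,(b+2)m_r]$. Output $t$ is the sum of the corresponding gates.

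By Lemma 5.1, this range contains the rank of every input in bucket $b$. So w.o.p. the output is exactly $\mathrm{sort}(X)$. The new gates satisfy the regularity condition because distinct live slots almost surely hold distinct values. The last two layers have $m_rn^{1+o(1)}$ gates, and Lemma 3.4 finishes the proof. ∎

## 6 Hardness

We now show that both exponents are optimal. The common tool is Lemma B.1. For a network with $n^{1+\beta}$ neurons and any $\theta\in(r\beta,1)$, it finds a Gaussian of scale $n^{-\theta}$ and dimension $n-o(n)$ on which the first $r$ layers are affine w.o.p.

**Theorem 6.1 (Lower bound for moderate accuracy).** For fixed $L\ge1$ and $0<\alpha\le1$,
$$\mathsf N_L(n,n^{-\alpha})\ge n^{1+\alpha/L-o(1)}.$$

*Proof Sketch.* We make all $L$ layers affine. An affine approximation of the sorted vector would yield an affine approximation of a smoothed histogram of the inputs. The Hessians of that histogram have high rank, so removing $o(n)$ dimensions cannot make it affine. The full proof is in Section C.1. ∎

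**Theorem 6.2 (Lower bound for high accuracy).** For fixed $L\ge2$ and $\alpha\ge80$,
$$\mathsf N_L(n,n^{-\alpha})\ge n^{1+\frac{1-40/\alpha}{L-1}-o(1)}.$$

*Proof Sketch.* We make only $L-1$ layers affine. Many $q$-tuples of inputs can still be nearly tied, and the remaining neurons are too few to serve them all. Near the tie of a suitable tuple, we draw a small random box. The alternating sum of the network over its vertices vanishes, while that of the sorted vector does not. The full proof is in Section C.2. ∎

Since $\alpha$ can be arbitrarily large in Theorem 6.2, the four theorems combine as follows.

**Corollary 6.3 (Exact exponents).** For fixed $L\ge2$, $n^{1+1/(L-1)\pm o(1)}$ neurons are necessary and sufficient for error $n^{-\omega(1)}$. For fixed $L\ge1$ and $0<\alpha<L/(L+1)$, we have $\mathsf N_L(n,n^{-\alpha})=n^{1+\alpha/L\pm o(1)}$. In particular, $\mathsf N_L(n,n^{-1/3})=n^{1+1/(3L)\pm o(1)}$ at every fixed depth.

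## 7 Conclusion

We have determined the neuron exponent of sorting at every fixed depth, both for high accuracy and for errors $n^{-\alpha}$ with $\alpha<L/(L+1)$. Unlike the median, the sorted vector cannot be approximated to inverse-polynomial error with linear size at any constant depth.

Two questions remain. For fixed $\alpha\ge L/(L+1)$, the exponent lies between $1+\min\{\alpha,1\}/L$ and $1+1/(L-1)$. It tends to the latter as $\alpha$ grows, but we do not determine the transition. Our constructions also use uniform inputs and large weights, and we do not know whether the same exponents are attainable for every continuous distribution or with small weights.

# Appendix

## A Preliminary

This section collects the standard probabilistic facts that we use.

**Fact A.1 (Bernstein's inequality).** Let $S$ be a sum of independent centered variables, each bounded by $1$ in absolute value, with total variance at most $v$. Then $\Pr[|S|\ge t]\le2\exp(-t^2/(2v+2t/3))$.

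**Fact A.2 (Interval counts).** W.o.p. every interval $J\subseteq[0,1]$ satisfies
$$\big|\#\{i:X_i\in J\}-n|J|\big|\le\lambda\sqrt{n|J|}+\lambda^2 .$$

*Proof.* For an interval with endpoints in $\frac1n\mathbb Z$, Fact A.1 gives half this bound, except with probability $e^{-\Omega(\lambda^2)}$. Take a union bound over these intervals. For a general interval, round its endpoints inward and outward. ∎

**Fact A.3 (Gaussian estimates).** Let $G$ be a standard Gaussian vector.

1. If $f$ is bounded and $C^2$ with bounded first and second derivatives, and $A$ is affine, then $\mathbb E(f(G)-A(G))^2\ge\frac12\|\mathbb E\nabla^2f(G)\|_F^2$.
2. Every vector-valued affine map $A$ satisfies $\mathbb E\|A(G)\|^4\le3(\mathbb E\|A(G)\|^2)^2$.

*Proof.* Let $B=\mathbb E\nabla^2f(G)$ and $T=G^\top BG-\mathrm{tr}\,B$. Then $T$ is orthogonal to affine functions and $\mathbb ET^2=2\|B\|_F^2$. Integration by parts gives $\mathbb E[f(G)T]=\|B\|_F^2$. Part 1 follows by Cauchy–Schwarz. Part 2 holds for each scalar coordinate, and Cauchy–Schwarz extends it to vectors. ∎

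## B Gaussian Restriction of a ReLU Network

**Lemma B.1 (Restriction).** Fix $1\le r\le L$, $\beta>0$ and $\theta\in(r\beta,1)$. Put $\sigma:=n^{-\theta}$ and $\Delta:=\lambda^2\sqrt{\sigma/n}$. Let $F$ have $L$ hidden layers and at most $n^{1+\beta}$ neurons. Then there exist

- vectors $\mu,y\in[0,1]^n$ and a Borel set $\mathcal G\subseteq[0,1]^n$,
- an orthogonal projection $\Pi$ of rank $n-o(n)$, and
- a network $F'$ with $L-r$ hidden layers and at most $n^{1+\beta}$ neurons,

such that $Z\sim\mathcal N(\mu,\sigma^2\Pi)$ has the following properties.

1. $Z\in\mathcal G$ w.o.p.
2. $\mathbb E\big[\|F'(Z)-\mathrm{sort}(Z)\|^2\,\mathbf 1_{\mathcal G}(Z)\big]\le4\mathcal E(F)$.
3. Every interval of length $\sigma$ contains at most $2n\sigma$ coordinates of $y$, and $\|\mathrm{sort}(z)-y\|_\infty\le\Delta$ for all $z\in\mathcal G$.

*Proof.* Let $\delta:=(\theta-r\beta)/(r+1)$ and $\sigma_j:=n^{-\delta-j(\beta+\delta)}$, so that $\sigma_r=\sigma$. Let $U$ be uniform on the cube and let $G_0,\dots,G_r$ be standard Gaussian vectors, all independent. Set
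$$X:=\Big(U+\sum_{j\le r}\sigma_jG_j\Big)\bmod1,\qquad Y:=\Big(U+\sum_{j<r}\sigma_jG_j\Big)\bmod1 .$$
Both vectors are uniform on the cube.

Call $i$ *interior* if $U_i\in[2\lambda\sigma_0,1-2\lambda\sigma_0]$. Define $\widetilde X$ in the same way as $X$, but omit the reduction modulo $1$ in the interior coordinates. Then $\widetilde X=X$ w.o.p. Moreover, $\widetilde X\in[0,1]^n$ almost surely implies $\widetilde X=X$.

**Step 1: Make the layers affine.** We construct increasing sigma-fields $\mathcal F_0,\dots,\mathcal F_r$. Each $\mathcal F_\ell$ determines a vector $\mu_\ell$ and a subspace $V_\ell$ with projection $\Pi_\ell$, and the following hold.

- (a) $\widetilde X=\mu_\ell+\Pi_\ell\sum_{j\ge\ell}\sigma_jG_j$.
- (b) $\mathcal F_\ell$ determines $U$, $G_0,\dots,G_{\ell-1}$ and all $\Pi_\ell^\perp G_j$. Given $\mathcal F_\ell$, the vectors $\Pi_\ell G_\ell,\dots,\Pi_\ell G_r$ are independent standard Gaussians on $V_\ell$.
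- (c) Each neuron in the first $\ell$ layers is assigned an $\mathcal F_\ell$-measurable affine function. W.o.p. all these neurons agree with their affine functions at $\widetilde X$.

For $\ell=0$, reveal $U$ and the non-interior coordinates of all $G_j$. Let $V_0$ be spanned by the interior coordinates. Its expected codimension is $4\lambda n^{1-\delta}$.

Suppose stage $\ell<r$ is complete. Substitute the affine functions from (c) into the preactivation of a neuron in layer $\ell+1$. This gives an $\mathcal F_\ell$-measurable affine function $f$. Let $a:=\Pi_\ell\nabla f$. If $a=0$, assign the neuron the constant $\mathrm{ReLU}(f(\mu_\ell))$.

Now reveal $G_\ell$ and put $\mu':=\mu_\ell+\sigma_\ell\Pi_\ell G_\ell$. Call a neuron with $a\ne0$ *close* if
$$|f(\mu')|\le2\lambda\sigma_{\ell+1}\|a\|.$$
Given $\mathcal F_\ell$, the value $f(\mu')$ is Gaussian with standard deviation $\sigma_\ell\|a\|$. So the neuron is close with probability at most $2\lambda n^{-\beta-\delta}$.

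Let $V_{\ell+1}$ be the subspace of $V_\ell$ orthogonal to the vectors $a$ of all close neurons. Reveal $(\Pi_\ell-\Pi_{\ell+1})G_j$ for all $j>\ell$, and add their contribution to $\mu'$ to obtain $\mu_{\ell+1}$. This defines $\mathcal F_{\ell+1}$ and gives (a). Property (b) holds because $V_{\ell+1}$ was determined before these components were revealed, and orthogonal components of a standard Gaussian are independent.

A close neuron has $f(\widetilde X)=f(\mu_{\ell+1})$, so we assign it the constant $\mathrm{ReLU}(f(\mu_{\ell+1}))$. For any remaining neuron, condition on $\mathcal F_\ell$ and $G_\ell$. Then $f(\widetilde X)-f(\mu')$ is a centered Gaussian with standard deviation at most $2\sigma_{\ell+1}\|a\|$. Hence $f(\widetilde X)$ has the sign of $f(\mu')$, except with probability $2e^{-\lambda^2/2}$. We assign this neuron $f$ or $0$ according to that sign. A union bound gives (c).

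The expected codimension of $V_r$ is at most $6\lambda n^{1-\delta}$. Given $\mathcal F_r$, the law of $\widetilde X$ is $\mathcal N(\mu_r,\sigma^2\Pi_r)$. Let $F'$ be obtained from $F$ by replacing the neurons of the first $r$ layers with their affine functions.

**Step 2: Locate the sorted vector.** Let $y:=\mathrm{sort}(Y)$, which is $\mathcal F_r$-measurable. By Fact A.2, it satisfies the interval condition in Part 3 w.o.p.

For fixed $t$, the variables $\mathbf 1[X_i\le t]-\mathbf 1[Y_i\le t]$ are independent and centered. Each is nonzero only if $Y_i$ is within $\sigma|(G_r)_i|$ of $0$ or $t$ on the circle, which has probability at most $4\sigma$. Apply Fact A.1 at the points of $\frac1n\mathbb Z$ and Fact A.2 between them. W.o.p. this gives
$$\sup_t|R_X(t)-R_Y(t)|\le2\lambda\sqrt{n\sigma}.$$

By Fact A.2, w.o.p. every subinterval of length $\Delta$ contains at least $n\Delta/2>2\lambda\sqrt{n\sigma}$ points of each sample. If $X_{(j)}>Y_{(j)}+\Delta$, the display would then fail at $t=Y_{(j)}+\Delta$. By symmetry, $\|\mathrm{sort}(X)-y\|_\infty\le\Delta$ w.o.p.

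**Step 3: Fix the restriction.** Let
$$\mathcal G:=\{z\in[0,1]^n:F(z)=F'(z),\ \|\mathrm{sort}(z)-y\|_\infty\le\Delta\}.$$
Then $\widetilde X\in\mathcal G$ w.o.p., and $\mathbb E[\|F'(\widetilde X)-\mathrm{sort}(\widetilde X)\|^2\mathbf 1_{\mathcal G}(\widetilde X)]\le\mathcal E(F)$.

Consider three $\mathcal F_r$-measurable quantities: the codimension of $V_r$, the conditional probability of leaving $\mathcal G$, and the conditional error on $\mathcal G$. By Markov's inequality, with probability at least $1/4$, none exceeds four times its mean. Fix such an outcome in which $y$ also satisfies the interval condition. Set $\mu:=\mu_r$ and $\Pi:=\Pi_r$.

Finally, $Z$ is symmetric about $\mu$ and lies in the cube with probability above $1/2$. Since the cube is convex, it contains $\mu$. ∎

## C Hardness

Section C.1 proves Theorem 6.1, and Section C.2 proves Theorem 6.2.

### C.1 Lower Bound for Moderate Accuracy

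Let $\phi(u):=u^3(1-u)^3$ on $[0,1]$, and $\phi(u):=0$ elsewhere. This function is $C^2$. For $b\in\mathbb Z$, define
$$\phi_b(u):=\phi(u/\sigma-b),\qquad H_b(z):=\sum_{i=1}^n\phi_b(z_i).$$
The vector $H(z)=(H_b(z))_b$ is a smoothed histogram, and $\|H(z)\|\le n$.

**Lemma C.1 (The histogram is not affine).** Let $Z\sim\mathcal N(\mu,\sigma^2\Pi)$, where $\Pi$ has rank $n-o(n)$, and let $\Pr[Z\notin\mathcal G]\le n^{-10}$. Then every affine map $\widehat H$ with finitely many nonzero coordinates satisfies
$$\mathbb E\big[\|H(Z)-\widehat H(Z)\|^2\,\mathbf 1_{\mathcal G}(Z)\big]=\Omega(n).$$

*Proof.* Write $Z=\mu+\sigma\Pi G$. The expected Hessian of $H_b$ with respect to $G$ is $\Pi D_b\Pi$, where $D_b$ is diagonal and $(D_b)_{ii}=\mathbb E\,\phi''(Z_i/\sigma-b)$. We have $\|\Pi D_b\Pi\|_F^2\ge\|D_b\|_F^2-2\|D_b\Pi^\perp\|_F^2$. So Part 1 of Fact A.3 gives
$$m^2:=\mathbb E\|H(Z)-\widehat H(Z)\|^2\ge\frac12\sum_{i=1}^n(1-2\Pi^\perp_{ii})\,w_i,\qquad w_i:=\sum_b(D_b)_{ii}^2 .$$

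The supports of the bumps have disjoint interiors, so $w_i\le\|\phi''\|_\infty^2$. Since $\mathrm{tr}\,\Pi^\perp=o(n)$, all but $o(n)$ indices satisfy $\Pi^\perp_{ii}\le1/4$. For such an index, let $\gamma$ be the density of $\mathcal N(0,\Pi_{ii})$, and choose $b$ with $b-\mu_i/\sigma\in[2,3)$. Integrating by parts twice gives
$$(D_b)_{ii}=\int_0^1\phi(u)\,\gamma''(u+b-\mu_i/\sigma)\,du=\Omega(1),$$
because $\gamma''$ is bounded below by a positive absolute constant on $[2,4]$. Hence $m^2=\Omega(n)$.

It remains to discard the complement of $\mathcal G$. By Part 2 of Fact A.3, the $L^4$ norm of $\|H-\widehat H\|$ is at most $n+2(n+m)$. By Cauchy–Schwarz, that complement contributes at most $n^{-5}(3n+2m)^2\le m^2/2$. ∎

*Proof of Theorem 6.1.* Fix $0<\beta<\alpha/L$, and let $F$ have at most $n^{1+\beta}$ neurons. Choose $\theta\in(L\beta,\alpha)$ and apply Lemma B.1 with $r=L$. Then $F'$ is affine, and so is
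$$\widehat H_b(z):=\sum_{j=1}^n\Big(\phi_b(y_j)+\phi_b'(y_j)\,\big(F'(z)_j-y_j\big)\Big).$$

Let $z\in\mathcal G$. Since $H_b(z)=\sum_j\phi_b(z_{(j)})$, Taylor expansion at the points $y_j$ gives
$$H_b(z)-\widehat H_b(z)=\sum_j\phi_b'(y_j)\big(z_{(j)}-F'(z)_j\big)+T_b ,$$
where $T_b$ is the sum of the remainders.

In the first term, each $b$ involves at most $2n\sigma$ indices, each index occurs for at most one $b$, and $|\phi_b'|=O(1/\sigma)$. By Cauchy–Schwarz, the squares of these terms sum to $O(n/\sigma)\,\|\mathrm{sort}(z)-F'(z)\|^2$.

Since $\Delta\le\sigma$, only indices with $y_j$ within $\sigma$ of the support of $\phi_b$ contribute to $T_b$. There are at most $6n\sigma$ of them, and each contributes $O(\Delta^2/\sigma^2)$. So $|T_b|=O(\lambda^4)$, and only $O(1/\sigma)$ of the $T_b$ are nonzero.

Taking expectations and using Lemmas B.1 and C.1, we obtain
$$\Omega(n)\le O(n/\sigma)\,\mathcal E(F)+O(\lambda^8/\sigma).$$
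The last term is $o(n)$ because $\theta<1$. Therefore $\mathcal E(F)=\Omega(n^{-\theta})>n^{-\alpha}$. Since $\beta<\alpha/L$ was arbitrary, the theorem follows. ∎

### C.2 Lower Bound for High Accuracy

**Lemma C.2 (One layer cannot sort on a restriction).** Fix an integer $q\ge5$. Let $\sigma:=n^{-1+3/(q-1)}$ and $\eta:=n^{-8}$. Let $Z\sim\mathcal N(\mu,\sigma^2\Pi)$, where $\mu\in[0,1]^n$ and $\Pi$ has rank $n-o(n)$. Then every network $F'$ with one hidden layer and at most $n^2$ neurons satisfies
$$\Pr\big[\|F'(Z)-\mathrm{sort}(Z)\|\ge2^{-q}\eta\big]\ge2^{-q-1}\eta^q .$$

*Proof.* Consider a neuron with preactivation $f$. If $\Pi\nabla f=0$, it is constant on the support of $Z$, and we absorb it into the output bias. Otherwise, rescale it so that $a:=\Pi\nabla f$ is a unit vector.

**Step 1: Find a tuple that no neuron serves.** Call $j$ *good* if $\Pi^\perp_{jj}\le1/(16q^2)$. All but $o(n)$ indices are good. By pigeonhole, there is an interval $J$ of length $\sigma$ such that
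$$D:=\{j\text{ good}:\mu_j\in J\}\quad\text{has}\quad|D|\ge n\sigma/4 .$$
If $c$ is supported on at most $2q$ good indices, then $\|\Pi^\perp c\|\le\|c\|_1/(4q)\le\|c\|/2$. Hence
$$\|\Pi c\|^2\ge\tfrac34\|c\|^2. \tag{3}$$

Say that a neuron *serves* a $q$-element set $I\subseteq D$ if some $c$ supported on $I$ satisfies $\|a-\Pi c\|\le n^{-4}$ and has at least $q-1$ entries of magnitude at least $n^{-3}$.

Suppose a neuron serves $I$ and $I'$ through $c$ and $c'$. By (3), $\|c-c'\|\le4n^{-4}<n^{-3}$. So $I'$ contains the positions of the $q-1$ large entries of $c$. Thus each neuron serves at most $|D|$ sets. On the other hand,
$$\binom{|D|}{q}\ge\frac{|D|^q}{q^q}\ge\frac{n^3|D|}{(4q)^q}>n^2|D| .$$
Fix a set $I$ that no neuron serves.

**Step 2: Draw a random box.** Let $\Sigma:=\Pi_{I,I}$. By (3), its eigenvalues lie in $[3/4,1]$. Let $M:=\Pi_{*,I}\Sigma^{-1}\in\mathbb R^{n\times q}$, whose rows indexed by $I$ form the identity. Let $P:=\Pi-M\,\Pi_{I,*}$. This is the projection onto the part of the range of $\Pi$ that is orthogonal to the columns of $\Pi_{*,I}$. We can write
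$$Z=W+MZ_I,$$
where $W$ is a Gaussian with covariance $\sigma^2P$, is independent of $Z_I$, and has $W_I=0$.

Independently of $W$ and of each other, draw $s$ uniformly from $J$, and for each $j\in I$ draw $u_j^0$ uniformly from $[0,\eta]$ and $u_j^1$ uniformly from $[2\eta,3\eta]$. For $\omega\in\{0,1\}^I$, set
$$u^\omega:=(u_j^{\omega_j})_{j\in I},\qquad z^\omega:=W+M(s\mathbf 1+u^\omega).$$

The vector $s\mathbf 1+u^\omega$ has density at most $\eta^{-q}$ and is within $2\sigma$ of $\mu_I$ in each coordinate. In that region, the density of $Z_I$ is at least $(2\pi\sigma^2)^{-q/2}e^{-8q/3}\ge1$. So every Borel set $B$ satisfies
$$\Pr[z^\omega\in B]\le\eta^{-q}\Pr[Z\in B]. \tag{4}$$

For a function $g$, write $\partial g:=\sum_\omega(-1)^{|\omega|}g(z^\omega)$. This sum vanishes for affine $g$.

**Step 3: With probability $1-o(1)$, $\partial F'=0$.** Fix a neuron and write $a=\Pi c+Pa$, with $c$ supported on $I$. By (3), $\|c\|\le2$. Since $PM=0$ and $\Pi M=M$,
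$$f(z^\omega)=f(W+sM\mathbf 1)+\sum_{j\in I}c_ju_j^{\omega_j}.$$

*Case 1: $\|Pa\|>n^{-4}$.* Given $s$, the first term is Gaussian with standard deviation $\sigma\|Pa\|\ge n^{-5}$. The second term is $O(\eta)$. So, except with probability $O(n^{-3})$, the function $f$ has one sign on all vertices. In that event $\partial\,\mathrm{ReLU}(f)=0$.

*Case 2: $\|Pa\|\le n^{-4}$.* The neuron does not serve $I$, so two indices $j_1,j_2\in I$ satisfy $|c_{j_1}|,|c_{j_2}|<n^{-3}$. Also $\|c\|\ge\|\Pi c\|\ge1/2$, so some $j_0\in I$ has $|c_{j_0}|\ge1/(2\sqrt q)$. Using only the randomness of $u_{j_0}^{\omega_{j_0}}$, we get
$$\Pr\big[|f(z^\omega)|\le6n^{-3}\eta\big]=O(n^{-3})\qquad\text{for each }\omega .$$
Suppose none of these $2^q$ events occurs. Changing $\omega_{j_1}$ and $\omega_{j_2}$ moves $f$ by at most $6n^{-3}\eta$, so it preserves the sign of $f$. The alternating sum of $\mathrm{ReLU}(f)$ therefore vanishes on every two-dimensional face in the directions $j_1,j_2$. Summing over these faces gives $\partial\,\mathrm{ReLU}(f)=0$.

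A union bound over the neurons shows that $\partial F'=0$ with probability $1-O(1/n)$. The cancellation is exact, so the size of the output weights does not matter.

**Step 4: With probability $1-o(1)$, $\|\partial\,\mathrm{sort}\|\ge\eta$.** Let $i\notin I$. For $j\in I$, we have $|\Pi_{ij}|=|\Pi^\perp_{ij}|\le(\Pi^\perp_{jj})^{1/2}\le1/(4q)$. So row $i$ of $M$ has $\ell_1$ norm at most $\sqrt q\cdot\frac43\cdot\frac{\sqrt q}{4q}=\frac13$. Now
$$z_i^\omega-s=\Big(W_i-\big(1-(M\mathbf 1)_i\big)s\Big)+(Mu^\omega)_i,\qquad|(Mu^\omega)_i|\le\eta .$$
The bracket does not depend on $\omega$, and its slope in $s$ has magnitude at least $2/3$. So it lies in $[-4\eta,4\eta]$ with probability at most $12\eta/\sigma$.

By a union bound, with probability $1-o(1)$, each coordinate outside $I$ is either below $s$ at all vertices or above $s+3\eta$ at all vertices. In that event, a single index $t$ satisfies
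$$\mathrm{sort}(z^\omega)_t=s+\max_{j\in I}u_j^{\omega_j}\qquad\text{for all }\omega .$$
For $u\in[0,3\eta]^I$, we have $\max_ju_j=\int_0^{3\eta}\big(1-\prod_j\mathbf 1[u_j\le v]\big)\,dv$. Therefore
$$|\partial\,\mathrm{sort}_t|=\int_0^{3\eta}\prod_{j\in I}\mathbf 1[u_j^0\le v<u_j^1]\,dv\ge\eta .$$

**Step 5: Conclude.** With probability at least $1/2$, the events of Steps 3 and 4 both occur. Then one of the $2^q$ vertices has $\|F'(z^\omega)-\mathrm{sort}(z^\omega)\|\ge2^{-q}\eta$. So some fixed $\omega$ has this property with probability at least $2^{-q-1}$, and (4) gives the lemma. ∎

*Proof of Theorem 6.2.* Let $q:=\lceil\alpha/8\rceil-3$ and $\theta:=1-3/(q-1)$. For $\alpha\ge80$, we have
$$q\ge7,\qquad8(q+2)<\alpha,\qquad\theta\ge1-\frac{24}{\alpha-32}\ge1-\frac{40}{\alpha}.$$

Fix $0<\beta<\theta/(L-1)$, and let $F$ have at most $n^{1+\beta}\le n^2$ neurons. Apply Lemma B.1 with $r=L-1$, and then apply Lemma C.2 to the resulting network $F'$. This gives
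$$4\mathcal E(F)\ge4^{-q}\eta^2\big(2^{-q-1}\eta^q-n^{-\omega(1)}\big)=\Omega\big(n^{-8(q+2)}\big).$$
Hence $\mathcal E(F)>n^{-\alpha}$ for large $n$. Since $\beta<\theta/(L-1)$ was arbitrary, the theorem follows. ∎
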